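# When Can Cloning Your Own Successes Replace Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated filtered behavioral cloning (BC) runs a policy, keeps the successful episodes, clones them, and repeats. With exact updates it converges to an optimal policy even in stochastic environments. However, the known rates are asymptotic or instance-dependent, and they do not cover learning from samples. We determine the worst-case rate. The error after $K$ rounds is $\Theta(m/K)$, where $m$ measures the critical decisions in an episode, regardless of the horizon or the number of states. We then show that the sampled algorithm can need exponentially many episodes, even when its initial policy covers an optimal one with a constant coefficient. Noisy data removes this barrier. We give a data collection rule under which log-loss cloning over a class $\Pi$ competes with any $C$-covered policy, using $\widetilde O(C\,\mathrm{poly}(m/\varepsilon)\log|\Pi|)$ episodes. The method fits no value function or model, does not know which states are critical, and pays nothing for episode length.

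## 1 Introduction

A simple way to improve a policy is to imitate its own successful episodes. This procedure is known as reward-weighted regression (RWR), success conditioning, rejection-sampling fine-tuning, or iterated filtered BC (Dayan & Hinton, 1997; Peters & Schaal, 2007; Zelikman et al., 2022; Russo, 2026). It needs only a supervised learner. In a stochastic environment, however, an episode can succeed by luck, and one round of filtering may achieve very little (Paster et al., 2022; Brandfonbrener et al., 2022). This leads to our question: *how many rounds, and what data, does filtered BC need to solve a reinforcement learning (RL) problem?*

Štrupl et al. (2022) proved that the exact iteration reaches a global optimum, and Brun & Sun (2026) gave explicit instance-dependent iteration bounds. We know of no earlier result that gives the worst-case rate, or a polynomial sample bound for global optimality in general stochastic environments.

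We approach both questions through an idea of Kumar et al. (2022). In comparing offline RL with BC, they argue that a long task may hinge on a few *critical states*, and that *noisy data* can be worth more than clean data. They consider filtered BC only as a one-round baseline. We show that the same two properties govern the iterated algorithm.

First, critical states determine the number of rounds. We prove a tight $m/K$ rate, and an explicit geometric rate for every finite MDP (Section 4.1). Second, clean on-policy data can be exponentially inefficient, because a good action can vanish before the agent learns how to follow it up (Section 4.2). Third, suitably noisy data gives polynomial, horizon-free sample complexity with function approximation (Section 4.3). This holds even when the initial policy has exponentially small probability of following the comparator for a whole episode.

## 2 Related Work

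*What is known about cloning successes?* RWR is an expectation-maximization method, and its exact update never lowers the return (Dayan & Hinton, 1997). Štrupl et al. (2022) prove global convergence without function approximation, with an asymptotically geometric rate in finite MDPs. The bounds of Brun & Sun (2026) are polynomial in $1/\varepsilon$ with an instance-dependent exponent for discounted MDPs, and logarithmic for one-step problems. We obtain exponent one uniformly, and an explicit logarithmic bound for multi-step problems. Russo (2026) identifies one update as a trust-region step, bounds the effect of fitting error on that step, and suggests injecting exploration into data collection.

*What is known about learning with a roll-in distribution?* Conservative policy iteration (Kakade & Langford, 2002), policy search by dynamic programming (Bagnell et al., 2003) and natural policy gradient (Agarwal et al., 2021) compete with policies covered by such a distribution. Their standard guarantees are polynomial in the horizon. Our roll-in rule measures time by the disagreement between two policies, which removes this dependence.

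We borrow several tools. Telescoping likelihood ratios appear in Arimoto (1972), Csiszár & Tusnády (1984) and Agarwal et al. (2021). Our supervised learning lemma is the usual Hellinger bound for maximum likelihood (Zhang, 2006), applied to whole trajectories as in Foster et al. (2024). Mixing with a fixed distribution follows Herbster & Warmuth (1998), and shifting rewards to make them positive is standard in RWR.

## 3 Problem Setup and Preliminaries

We consider an MDP with countable state space $\mathcal S$, finite action space $\mathcal A$, and a fixed initial distribution. An episode $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$ ends in success ($R=1$) or failure ($R=0$). We assume that it ends almost surely from every state under every policy. Policies are stationary, but the state may encode time or the whole history. Let $J(\pi)=\mathbb E^\pi[R]$, and let $d^\pi$ denote expected visit counts.

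This setting includes discounted MDPs with rewards $r\in[0,1]$. At each step, stop with probability $1-\gamma$, and on stopping succeed with probability $r(s,a)$. This multiplies all values by $1-\gamma$.

A *filter* keeps an episode with probability $w$. The *strict* filter has $w=R$, and the *lenient* filter has $w=(1+R)/2$. For the filter in use, let $V^\mu(s)$ and $Q^\mu(s,a)$ be the expected value of $w$ under policy $\mu$, with $V^\mu=w$ at terminal states. By Bayes' rule, actions in the kept episodes follow

$$\mu^+(a|s)=\mu(a|s)\,\frac{Q^\mu(s,a)}{V^\mu(s)}. \tag{1}$$

We set $\mu^+=\mu$ where $V^\mu=0$. For discounted MDPs and the strict filter, (1) is the RWR update.

The learner starts from a base policy $\pi_0$ with full support and competes with an unknown policy $\pi$. A *stretch* $z$ is a sequence of consecutive state-action pairs, and $\pi(z)$ is the product of its action probabilities. The first $h$ pairs of $\tau$ form $\tau_{\le h}$.

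**Condition 3.1 (Few critical decisions).** For some $m\ge1$,
$$\mathbb E^\pi\Big[\max_{0\le h\le T}\log\frac{\pi(\tau_{\le h})}{\pi_0(\tau_{\le h})}\Big]\le m .$$

For example, let $\mathcal G(s)$ be a set of good actions as in Kumar et al. (2022), and let $\pi$ be $\pi_0$ conditioned on $\mathcal G(s)$. A visit to $s$ then costs $\log(1/\pi_0(\mathcal G(s)|s))$. States at which the base policy almost always acts well cost almost nothing.

**Condition 3.2 (Hitting coverage).** For some $C\ge1$ and every $B\subseteq\mathcal S\times\mathcal A$,
$$\mathbb P^\pi(\tau\text{ meets }B)\le C\,\mathbb P^{\pi_0}(\tau\text{ meets }B).$$

The trajectory-level bound $\pi(\tau)\le C\pi_0(\tau)$ implies this condition, but can require an exponentially larger $C$. Condition 3.2 allows stitching, since different parts of a good episode may be covered by different base episodes. Both conditions follow from single-policy concentrability (Rashidinejad et al., 2021) at the critical states.

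**Proposition 3.1 (Critical states).** *Suppose that $\pi=\pi_0$ outside a set $\mathcal C$, that every episode visits $\mathcal C$ at most $c$ times, and that $d^\pi(s,a)\le C^*d^{\pi_0}(s,a)$ for $s\in\mathcal C$. Then the conditions hold with $m=\max\{1,c\log(1+C^*)\}$ and $C=1+cC^*$.*

**Notation.** The symbol $\lesssim$ hides universal constants, and $\widetilde O$ hides logarithms of its argument. We write $x^+=\max\{x,0\}$ for real $x$. Empty products equal one.

## 4 Theoretical Analysis of Iterated Filtered BC

We first study exact updates, then sampled updates with on-policy data, and finally sampled updates with noisy data. All proofs are in Appendix B.

### 4.1 Performance Guarantees Under Exact Updates

Here we use the strict filter and set $\pi_{k+1}=\pi_k^+$.

**Theorem 4.1 (Performance of exact filtered BC).** *For every policy $\pi$, state $s$ and $K\ge0$,*
$$V^{\pi_K}(s)\ \ge\ \prod_{k=0}^{K}V^{\pi_k}(s)^{\frac1{K+1}}\ \ge\ \mathbb E^\pi_s\Big[R\,\Big(\frac{\pi_0(\tau)}{\pi(\tau)}\Big)^{\frac1{K+1}}\Big]. \tag{2}$$
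*In particular, under Condition 3.1,*
$$J(\pi)-J(\pi_K)\le\frac{m}{K+1}.$$
*Conversely, for all integers $K\ge H\ge2$, there is an MDP with two actions, uniform $\pi_0$ and $m=H\log2$ in which $J(\pi)-J(\pi_K)\ge H/(10K)$.*

The proof rests on one observation. Up to its end values, the luck that filtering rewards along an episode is a martingale under *every* policy. So it cannot work against the comparator on average.

In a discounted MDP with uniform $\pi_0$, the error in the original reward scale is at most $\log|\mathcal A|/((1-\gamma)^2(K+1))$ at every state. Inequality (2) also gives a geometric rate.

**Corollary 4.1 (Geometric rate).** *Consider a finite MDP with optimal policy $\pi^*$ and expected episode lengths at most $H$. Suppose that every suboptimal action has $Q^*(s,a)\le(1-\Delta)V^*(s)$. Let $\bar m$ be the maximum of $\mathbb E_s^{\pi^*}[\log(\pi^*(\tau)/\pi_0(\tau))\mid R=1]$ over states with $V^*(s)>0$. Then for $K\ge1$,*
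$$J(\pi^*)-J(\pi_K)\le He^{\bar m}(1-\Delta)^K .$$

> **Practical Observation 4.1.** The number of rounds depends on how many decisions matter. Long episodes and stochastic dynamics do not by themselves slow the iteration.

### 4.2 Performance Under On-Policy Data

The plain sampled algorithm collects $N$ successful episodes from $\pi_k$. It sets $\pi_{k+1}$ to their empirical action frequencies, with any rule at unvisited states.

**Theorem 4.2 (On-policy data can be exponentially inefficient).** *For every $H\ge64$, there is an MDP with $H+1$ nonterminal states, two actions and uniform $\pi_0$, with the following properties. Its optimal policy has value $1$ and satisfies Conditions 3.1 and 3.2 with $m=(H+1)\log2$ and $C=4e^7$. If $N\le\frac1{10}(3/2)^{\lfloor H/64\rfloor}$, then with probability at least $1/4$,*
$$J(\pi_K)\le 1/2\qquad\text{for all }K\ge0 .$$

In this MDP the agent either quits or attempts a task that takes $\Omega(H)$ rounds to learn. Quitting is better during those rounds, so the attempt disappears from the data and never returns.

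> **Practical Observation 4.2.** Good initial coverage is not enough, because training only on recent successes can destroy it.

### 4.3 Performance Under Noisy Data

Algorithm 1 in Appendix A still trains by cloning, but makes the data noisier in three ways.

1. It uses the lenient filter.
2. It mixes the base policy into each action, with weight $\lambda=1/(K+1)$. We call the resulting policy $\mu_k$.
3. It starts each episode with $\pi_0$, hands control to $\mu_k$ at a random checkpoint, and trains on the remainder.

A uniformly random handover time would cost a factor of the horizon. We instead place a checkpoint whenever the likelihood ratio $\pi_0/\mu_k$ since the previous checkpoint exceeds $2$.

Let $Z$ be the record produced by one episode, which is either a kept suffix or empty. We require the finite policy class $\Pi$, with $|\Pi|\ge2$, to fit each round's target on that round's data.

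**Condition 4.1 (Approximation).** In every round $k$, some $p\in\Pi$ satisfies $\mathbb E\log(\mu_k^+(Z)/p(Z))\le\varepsilon_{\rm app}$.

**Theorem 4.3 (Performance of filtered BC with noisy data).** *Run Algorithm 1 for $K$ rounds with $N\ge3$ episodes per round, and assume Condition 4.1. For every $\pi$ satisfying Conditions 3.1 and 3.2, the output $\widehat\pi$ satisfies*
$$J(\pi)-\mathbb E J(\widehat\pi)\ \lesssim\ \frac mK+\sqrt{C\,(K\log N)^5\Big(\frac{\log|\Pi|}{N}+\varepsilon_{\rm app}\Big)} .$$

The difficulty is that accuracy and coverage depend on each other. Accurate earlier rounds keep the number of checkpoints small, and few checkpoints make the next round accurate. We close this loop along each individual trajectory, so failure probabilities add across rounds and do not multiply.

**Corollary 4.2 (Horizon-free sample complexity).** *If $\varepsilon_{\rm app}\lesssim\log|\Pi|/N$, then $\widetilde O(Cm^6\varepsilon^{-8}\log|\Pi|)$ episodes suffice for expected error $\varepsilon$. In the setting of Proposition 3.1 with $c,C^*\ge1$, this is $\widetilde O(C^*c^7\varepsilon^{-8}\log|\Pi|)$.*

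This follows by taking $K\asymp m/\varepsilon$ and $N=\widetilde O(CK^5\varepsilon^{-2}\log|\Pi|)$.

Condition 4.1 can always be met in a finite MDP. Let $\Pi$ contain the policies whose probabilities at each state are proportional to integers in $\{1,\dots,G\}$. The choice $p\propto\lceil G\mu_k^+\rceil$ gives $p\ge\mu_k^+/(1+|\mathcal A|/G)$. If expected episode lengths from every state are at most $H$, then $G=\lceil H|\mathcal A|N\rceil$ gives $\varepsilon_{\rm app}\le1/N$ and $\log|\Pi|\le|\mathcal S||\mathcal A|\log G$. So Algorithm 1 solves the MDP of Theorem 4.2 with polynomially many episodes.

> **Practical Observation 4.3.** With noisy data, cloning alone can stitch together a policy that the base policy almost never executes in full.

## 5 Discussion

We determined the worst-case convergence rate of iterated filtered BC. We also showed that noisy data changes its sample complexity from exponential to polynomial.

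Several limitations remain. We do not claim that the exponents in Corollary 4.2 are tight, and the guarantee is for a randomly chosen iterate. Condition 4.1 is a completeness assumption, so it asks for more than $\pi\in\Pi$. In the related reset model, realizability alone does not give polynomial sample complexity (Li, 2026). Finally, Theorem 4.2 concerns the plain algorithm, and does not show that each of our three sources of noise is separately necessary.

# Appendices

## A Pseudocode for Algorithms

For a policy $\nu$ and a round $k$, cut an episode from left to right into **$(\nu,k)$-blocks**. The current block $z$ ends as soon as $\nu(z)/\mu_k(z)>2$, or when the episode ends. If the ratio exceeded $2$, the last pair is the block's *tail* and the rest is its *body*. Otherwise the body is the whole block and the tail is empty. The start of a block is known before its first action is chosen.

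**Algorithm 1: Filtered BC with noisy data**

Set $\iota=\log N$, $n=\lceil6K\iota\rceil$, $\lambda=1/(K+1)$ and $\mu_0=\pi_0$. For $k=0,\dots,K-1$:

1. Generate $N$ independent records as follows.
   - Draw $I$ uniformly from $\{1,\dots,n\}$.
   - Run $\pi_0$ until the start of the $I$-th $(\pi_0,k)$-block. If the episode ends first, the record is empty.
   - Finish the episode with $\mu_k$. With probability $(1+R)/2$, record the stretch played by $\mu_k$. Otherwise the record is empty.
2. Let $p_k\in\arg\max_{p\in\Pi}\sum_{i=1}^N\log p(Z_i)$.
3. Set $\mu_{k+1}(a|s)=(1-\lambda)p_k(a|s)+\lambda\pi_0(a|s)$.

Return $\widehat\pi$ drawn uniformly from $\mu_0,\dots,\mu_{K-1}$.

## B Proofs

All processes along an episode are held constant after it ends. We use Doob's maximal inequality for nonnegative submartingales. We also use Ville's inequality, which says that a nonnegative supermartingale $Y$ satisfies $\mathbb P(\sup Y\ge y)\le\mathbb EY_0/y$.

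### B.1 Proof of Proposition 3.1

For $s\in\mathcal C$ with $d^\pi(s)>0$, we have $\pi(a|s)/\pi_0(a|s)\le C^*d^{\pi_0}(s)/d^\pi(s)$. Let $t=d^\pi(\mathcal C)\le c$. By Jensen's inequality, the expectation in Condition 3.1 is at most
$$\sum_{s\in\mathcal C}d^\pi(s)\log\Big(1+\frac{C^*d^{\pi_0}(s)}{d^\pi(s)}\Big)\le t\log\Big(1+\frac{C^*c}{t}\Big)\le c\log(1+C^*).$$

For coverage, cut the episode just before each visit to $\mathcal C$. Let $b_0$ be the probability that the initial stretch meets $B$. Let $b(s,a)$ be the corresponding probability for a stretch that starts with the critical pair $(s,a)$. Both are the same under $\pi$ and $\pi_0$. Hence
$$\mathbb P^\pi(\tau\text{ meets }B)\le b_0+C^*\sum_{s\in\mathcal C,\,a}d^{\pi_0}(s,a)\,b(s,a).$$
The sum is the expected number of non-initial stretches that meet $B$ under $\pi_0$, so it is at most $c\,\mathbb P^{\pi_0}(\tau\text{ meets }B)$. Also $b_0\le\mathbb P^{\pi_0}(\tau\text{ meets }B)$. ∎

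### B.2 Proof of Theorem 4.1 and Corollary 4.1

For either filter, define
$$M^\mu_h=\prod_{i\le h}\frac{V^\mu(s_{i+1})}{Q^\mu(s_i,a_i)},\qquad 0/0:=1 .$$

**Lemma B.1 (Luck is a martingale).** *Under every policy $\pi$, the process $M^\mu$ is a nonnegative martingale with mean one. Whenever the quantities involved are positive,*
$$\frac{\mu(\tau_{\le h})}{\mu^+(\tau_{\le h})}=\frac{V^\mu(s_1)}{V^\mu(s_{h+1})}\,M^\mu_h. \tag{3}$$
*Consequently,*
$$\mathbb E^\pi_s\Big[w\,\frac{\mu(\tau)}{\mu^+(\tau)}\,;\ w\,\mu(\tau)>0\Big]\le V^\mu(s). \tag{4}$$

*Proof.* We have $Q^\mu(s,a)=\mathbb E[V^\mu(s')\mid s,a]$, however $a$ was chosen. This gives the martingale property. By (1), the left side of (3) is $\prod_{i\le h}V^\mu(s_i)/Q^\mu(s_i,a_i)$, which rearranges to the right side.

If $w\mu(\tau)>0$ on a feasible episode, all values along it are positive. Since $V^\mu(s_{T+1})=w$, the integrand in (4) equals $V^\mu(s)M_T^\mu$. Fatou's lemma gives $\mathbb EM_T^\mu\le1$. ∎

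**Upper bound.** Let $\mathcal T$ be the set of feasible successful episodes with $\pi_0(\tau)>0$. By induction, $\pi_k(\tau)>0$ on $\mathcal T$ for every $k$. Inequality (4) and a change of measure give
$$\mathbb E^\pi_s\Big[\mathbf 1_{\mathcal T}\frac{\pi_k(\tau)}{\pi_{k+1}(\tau)}\Big]\le V^{\pi_k}(s)\quad(k<K),\qquad \mathbb E^\pi_s\Big[\mathbf 1_{\mathcal T}\frac{\pi_K(\tau)}{\pi(\tau)}\Big]\le V^{\pi_K}(s).$$
The product of these $K+1$ ratios is $\pi_0(\tau)/\pi(\tau)$. Hölder's inequality therefore proves the second inequality in (2).

This argument did not use full support. Apply it with $K=1$, taking $\pi_k$ as both base policy and comparator. We get $V^{\pi_k}\le\sqrt{V^{\pi_k}V^{\pi_{k+1}}}$, so values are nondecreasing in $k$. This proves the first inequality in (2).

Finally, average (2) over the initial state. The bound $m/(K+1)$ follows from $Re^{-x}\ge R-x^+$ with $x=\log(\pi(\tau)/\pi_0(\tau))/(K+1)$.

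**Lower bound.** Define the *$\delta$-chain* on states $1,\dots,H$, where reaching $H+1$ is success. Action *right* advances. Action *wrong* fails with probability $\delta$ and otherwise advances. If $r_h$ is the probability of *right* at state $h$, then
$$V(1)=\prod_{h=1}^H\big(1-\delta(1-r_h)\big),\qquad r_h^+=\frac{r_h}{1-\delta(1-r_h)}, \tag{5}$$
where $r_h^+$ denotes the result of update (1).

Each exact update multiplies the odds of *wrong* by $1-\delta$. Take $\delta=1/K$, and let $\pi$ always play *right*. Since $(1-1/K)^K\ge1/4$, after $K$ rounds *wrong* has probability at least $1/5$ at every state. Thus $J(\pi_K)\le e^{-H/(5K)}\le1-H/(10K)$. ∎

**Proof of Corollary 4.1.** Fix $s$ with $V^*(s)>0$. Apply (2) with $K-1$ in place of $K$, and use Jensen's inequality conditionally on success. This gives $\prod_{k<K}V^{\pi_k}(s)\ge e^{-\bar m}V^*(s)^K$. Hence
$$\pi_K(a|s)=\pi_0(a|s)\prod_{k<K}\frac{Q^{\pi_k}(s,a)}{V^{\pi_k}(s)}\le e^{\bar m}\pi_0(a|s)\Big(\frac{Q^*(s,a)}{V^*(s)}\Big)^K .$$
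So suboptimal actions have total probability at most $e^{\bar m}(1-\Delta)^K$. States with $V^*=0$ have no suboptimal actions. The claim follows from the identity $J(\pi^*)-J(\pi_K)=\mathbb E^{\pi_K}\sum_{h\le T}(V^*(s_h)-Q^*(s_h,a_h))$. ∎

### B.3 Proof of Theorem 4.2

At the initial state, *quit* ends the episode and succeeds with probability $1/2$. Action *try* enters the $\delta$-chain with $\delta=12/H$. Under $\pi_0$, the chain has value $(1-6/H)^H\in[e^{-7},e^{-6}]$. Every pair visited by the optimal policy is therefore visited by $\pi_0$ with probability at least $e^{-7}/4$, which gives $C$. The value of $m$ is immediate.

Let $q_k$ be the probability of *try* under $\pi_k$, and let $\bar r_k$ be the average probability of *right* along the chain. The initial state is always observed, so $q_k=0$ is permanent. Once that happens the chain policy is irrelevant, and in the analysis we freeze it at its previous value. Put $k^*=\lfloor H/64\rfloor$.

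**The chain is learned slowly.** A successful episode that plays *try* visits every chain state. Given that there is at least one such episode, the new frequency at state $h$ has mean $r_h^+$. By (5),
$$r_h^+-r_h\le\frac{\delta}{4(1-\delta)}\le\frac4H .$$
So $\bar r_k+4(k^*-k)/H$ is a nonnegative supermartingale for $k\le k^*$, with initial value at most $9/16$. By Ville's inequality, $\bar r_k$ exceeds $7/8$ for some $k\le k^*$ with probability at most $9/14$.

**The attempt disappears quickly.** Let $\sigma\ge1$ be the first $k$ with $\bar r_k>7/8$ or $q_k>1/2$. For $k<\sigma$, the chain has value at most $e^{-3/2}<1/4$. Therefore
$$\mathbb E[q_{k+1}\mid\text{past}]\le\frac{q_k}{2-q_k}\le\frac23q_k .$$
Also $\mathbb Eq_1\le2e^{-6}$. Ville's inequality for $(q_{k\wedge\sigma})_{k\ge1}$ gives $\mathbb P(\sigma<\infty,\ q_\sigma>1/2)\le4e^{-6}<0.01$. Hence $\mathbb P(\sigma>k^*)\ge5/14-0.01$.

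A positive empirical frequency is at least $1/N$, so
$$\mathbb P(\sigma>k^*,\ q_{k^*}>0)\le\tfrac N2(2/3)^{k^*}\le0.05 .$$
With probability at least $5/14-0.06>1/4$, we thus have $\sigma>k^*$ and $q_{k^*}=0$. On this event, the chain has value below $1/4$ through round $k^*$, and the agent always quits afterwards. ∎

### B.4 Proof of Theorem 4.3

We now use the lenient filter. All values lie in $[1/2,1]$, and $\mu_k$ and $\mu_k^+$ have full support. For a stretch $z$, define
$$e_k(z)=\frac{p_k(z)}{\mu_k^+(z)},\qquad \psi_k(z)=\Big(\min\Big\{1,\ \max_{z'\subseteq z}\log\frac1{e_k(z')}\Big\}\Big)^2 .$$
The maximum is over sub-stretches, including the empty one. Thus $\psi_k\in[0,1]$, and it can only increase when a stretch is extended. Let $\eta_k=1-\mathbb E\sqrt{e_k(Z)}$, where $Z$ is a fresh record from round $k$.

#### B.4.1 Technical Lemmas

Given that a record is nonempty and starts at $s$, its actions follow $\mu_k^+$ and its transitions follow $P(s'|s,a)V^{\mu_k}(s')/Q^{\mu_k}(s,a)$. So for every fixed policy $p$, the ratios $p/\mu_k^+$ on prefixes of a record form a nonnegative martingale with mean one.

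**Lemma B.2 (Supervised error).** $\mathbb E\eta_k\le\log|\Pi|/N+\varepsilon_{\rm app}/2$.

*Proof.* Condition on the earlier rounds. For $p\in\Pi$, let $e_p=p/\mu_k^+$ and $\eta(p)=1-\mathbb E\sqrt{e_p(Z)}\in[0,1]$. Then
$$\mathbb E\exp\Big(N\eta(p)+\tfrac12\sum_i\log e_p(Z_i)\Big)=\big(e^{\eta(p)}(1-\eta(p))\big)^N\le1 .$$
Summing over $\Pi$ and applying Jensen's inequality gives $\mathbb E[N\eta_k+\frac12\sum_i\log e_k(Z_i)]\le\log|\Pi|$. Since $p_k$ maximizes the likelihood, Condition 4.1 gives $\mathbb E\sum_i\log e_k(Z_i)\ge-N\varepsilon_{\rm app}$. ∎

From now on we fix the run of the algorithm, so all its policies are deterministic objects. Expectations are over fresh episodes. Put
$$\tilde\eta_k=\eta_k+\frac1N,\qquad\bar\eta=\frac1K\sum_{k<K}\tilde\eta_k .$$
Integrating tail probabilities shows that, for $Y\in[0,1]$,
$$\mathbb P(Y>y)\le b/y\ \text{ for all }y\in(0,1)\quad\Longrightarrow\quad\mathbb EY\le 1/N+b\iota. \tag{6}$$

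**Lemma B.3 (Error on all sub-stretches).** $\mathbb E\psi_k(Z)\le50\,\iota\,\tilde\eta_k$.

*Proof.* Let $E_h=e_k(Z_{\le h})$. Then $(\sqrt{E_h}-1)^2$ is a submartingale and $\sqrt{E_h}$ is a nonnegative supermartingale. Hence
$$\mathbb E(\sqrt{E_h}-1)^2=2-2\,\mathbb E\sqrt{E_h}\le2\eta_k .$$
Fix $y\in(0,1)$ and let $v=\sqrt y/5$. Suppose $|\sqrt{E_h}-1|\le v$ for all $h$. Then every sub-stretch has $\log(1/e_k)\le2\log\frac{1+v}{1-v}\le5v$, so $\psi_k(Z)\le y$. Doob's inequality therefore gives $\mathbb P(\psi_k(Z)>y)\le50\eta_k/y$. Now apply (6). ∎

#### B.4.2 Counting Blocks

Fix $\nu\in\{\pi_0,\pi\}$. The *$k$-pieces* of an episode are the bodies and tails of its first $n$ $(\nu,k)$-blocks. There are at most $2n$ of them. Define
$$X^\nu=\frac{2n}{K}\sum_{k<K}\ \sum_{k\text{-pieces }z}\psi_k(z),\qquad D_k=\max_{0\le h\le T}\log\frac1{e_k(\tau_{\le h})} .$$
Let $\mathcal E^\nu$ be the event that all of the following hold:

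- (a) $\log(\nu(\tau_{\le h})/\pi_0(\tau_{\le h}))\le K$ for all $h$;
- (b) $M_h^{\mu_k}\le N$ for all $h$ and all $k<K$;
- (c) $X^\nu\le1$.

By Lemma B.1 and Ville's inequality, (b) fails with probability at most $K/N$ under any policy.

**Lemma B.4 (Few blocks).** *On $\mathcal E^\nu$, the episode has at most $n$ $(\nu,k)$-blocks for every $k<K$. Moreover, $\sum_{k<K}D_k\le K\sqrt{X^\nu}$.*

*Proof.* On a given prefix, write $x_j=\log(\mu_j/\pi_0)$ and $g_j=\log(\mu_j^+/\mu_j)$. The weighted AM–GM inequality gives $\mu_{j+1}\ge p_j^{1-\lambda}\pi_0^\lambda$ at every pair. Hence
$$x_0=0,\qquad x_{j+1}\ge(1-\lambda)(x_j+g_j-D_j). \tag{7}$$
By (3) and (b), we have $g_j\ge-1-\iota$. By (c), every piece has $\psi_j\le K/(2n)<1$, so the truncation in $\psi_j$ is inactive.

We argue by induction on $k$. Suppose every round $j<k$ has at most $n$ blocks. Then its pieces cover the episode, so $D_j\le\sum_{j\text{-pieces }z}\sqrt{\psi_j(z)}$. Cauchy–Schwarz over at most $2nK$ pieces gives
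$$\sum_{j<k}D_j\le K\sqrt{X^\nu}\le K. \tag{8}$$
Iterating (7) yields $x_k\ge-\sum_{j<k}(1+\iota+D_j)\ge-K(\iota+2)$. With (a), every prefix then satisfies
$$\log(\nu/\mu_k)\le K(\iota+3)\le4K\iota .$$
If round $k$ had more than $n$ blocks, the first $n$ would form a prefix with $\log(\nu/\mu_k)>n\log2>4K\iota$. This is a contradiction, so the induction goes through. The second claim is (8) with $k=K$. ∎

#### B.4.3 Bound Along the Base Policy

Define the error-to-go $f_k$, and its largest value along a stretch, by
$$f_k(s)=\mathbb E_s^{\mu_k}\psi_k(\tau),\qquad u_k(s,a)=\max\{f_k(s),\psi_k((s,a))\},\qquad U_k(z)=\max_{(s,a)\in z}u_k(s,a).$$
Empty or missing blocks contribute zero below.

**Lemma B.5.** $\sum_{k<K}\mathbb E^{\pi_0}U_k(\tau)\lesssim K^2n^2\iota\,\bar\eta$.

*Proof.* Fix $k$. Let $z_i$ be the $i$-th $(\pi_0,k)$-block and $s^{(i)}$ its first state. The algorithm selects each $i\le n$ with probability $1/n$, and keeps the suffix with probability at least $1/2$. So Lemma B.3 gives
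$$\sum_{i\le n}\mathbb E^{\pi_0}f_k(s^{(i)})\le2n\,\mathbb E\psi_k(Z)\le100\,n\iota\tilde\eta_k. \tag{9}$$

Next, run $\mu_k$ from $s$ and stop at the first state with $f_k>y$. The strong Markov property and the monotonicity of $\psi_k$ give
$$\mathbb P_s^{\mu_k}\big(\max_hf_k(s_h)>y\big)\le f_k(s)/y .$$
Every single pair in $\tau$ also has $\psi_k((s_h,a_h))\le\psi_k(\tau)$. With (6), these facts give
$$\mathbb E_s^{\mu_k}U_k(\tau)\le1/N+(\iota+1)f_k(s). \tag{10}$$

Since $\mu_k\ge\lambda\pi_0$, every block has $\pi_0(z_i)/\mu_k(z_i)\le2/\lambda\le4K$. Given its first state, the law of a block under $\pi_0$ is therefore at most $4K$ times its law under $\mu_k$. Using monotonicity, (9) and (10),
$$\sum_{i\le n}\mathbb E^{\pi_0}\psi_k(z_i)\lesssim Kn\iota\tilde\eta_k,\qquad\sum_{i\le n}\mathbb E^{\pi_0}U_k(z_i)\lesssim Kn\iota^2\tilde\eta_k. \tag{11}$$

The two pieces of $z_i$ contribute at most $2\psi_k(z_i)$, so $\mathbb E^{\pi_0}X^{\pi_0}\lesssim Kn^2\iota\bar\eta$. Requirement (a) is automatic for $\nu=\pi_0$. By Markov's inequality, $\mathcal E^{\pi_0}$ fails with probability at most
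$$K/N+\mathbb E^{\pi_0}X^{\pi_0}\lesssim Kn^2\iota\bar\eta .$$

On $\mathcal E^{\pi_0}$, Lemma B.4 gives $U_k(\tau)\le\sum_{i\le n}U_k(z_i)$. Elsewhere $U_k(\tau)\le1$. Summing over $k$ bounds the total by a constant times $K^2n\iota^2\bar\eta+K^2n^2\iota\bar\eta$. The claim follows because $\iota\le n$. ∎

#### B.4.4 Bound Along the Comparator

**Lemma B.6.** $\mathbb E^\pi X^\pi\lesssim C(K\iota)^5\bar\eta$.

*Proof.* The event $\{U_k(\tau)>y\}$ says that $\tau$ meets the set $\{u_k>y\}$. Integrating Condition 3.2 over $y$ gives
$$\mathbb E^\pi U_k(\tau)\le C\,\mathbb E^{\pi_0}U_k(\tau).$$

Now condition on a $(\pi,k)$-block starting at $s$. If its body has $\psi_k>y$, let $z$ be the shortest prefix of the body with this property. Then $\pi(z)\le2\mu_k(z)$. None of the possible stretches $z$ is a prefix of another. Summing their probabilities gives
$$\mathbb P^\pi\big(\psi_k(\text{body})>y\mid s\big)\le2\,\mathbb P_s^{\mu_k}\big(\psi_k(\tau)>y\big).$$
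So the conditional mean of $\psi_k(\text{body})$ is at most $2f_k(s)$.

Both $f_k(s)$ and $\psi_k(\text{tail})$ are at most $U_k(\tau)$. Each of the first $n$ blocks therefore contributes at most $3\,\mathbb E^\pi U_k(\tau)$ in expectation. By Lemma B.5,
$$\mathbb E^\pi X^\pi\le\frac{6n^2}{K}\sum_{k<K}\mathbb E^\pi U_k(\tau)\lesssim CKn^4\iota\bar\eta\lesssim C(K\iota)^5\bar\eta .\qquad∎$$

#### B.4.5 Combining the Bounds

Evaluate $x_k$ and $g_k$ on the whole episode, and note that $1/(1-\lambda)=1+1/K$. On $\mathcal E^\pi$, summing (7) and applying Lemma B.4 gives
$$\frac1K\sum_{k<K}g_k\ \le\ W:=\frac1K\Big(x_K^++\frac1K\sum_{k=1}^Kx_k^+\Big)+\sqrt{X^\pi}.$$
We have
$$x_k^+\le\Big(\log\frac{\pi(\tau)}{\pi_0(\tau)}\Big)^++\frac{\mu_k(\tau)}{\pi(\tau)},$$
so $\mathbb E^\pi x_k^+\le m+1$. Therefore $\mathbb E^\pi W\le2(m+1)/K+\sqrt{\mathbb E^\pi X^\pi}$.

Under $\pi$, requirement (a) fails with probability at most $m/K$, by Markov's inequality. Requirement (b) fails with probability at most $\min\{1,K/N\}\le\sqrt{K\bar\eta}$. Requirement (c) fails with probability at most $\mathbb E^\pi\sqrt{X^\pi}\le\sqrt{\mathbb E^\pi X^\pi}$.

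Since $e^{-g}\ge1-g$ and $0\le w\le1$, every episode satisfies
$$\frac1K\sum_{k<K}we^{-g_k}\ \ge\ w-\mathbf 1\{\mathcal E^\pi\text{ fails}\}-W .$$
Take expectations under $\pi$. Inequality (4) gives $\mathbb E^\pi[we^{-g_k}]\le(1+J(\mu_k))/2$, while $\mathbb E^\pi w=(1+J(\pi))/2$. With Lemma B.6,
$$J(\pi)-\frac1K\sum_{k<K}J(\mu_k)\le\frac{6m+4}{K}+2\sqrt{K\bar\eta}+4\sqrt{\mathbb E^\pi X^\pi}\ \lesssim\ \frac mK+\sqrt{C(K\iota)^5\bar\eta}\,.$$

Finally, average over the run of the algorithm. Lemma B.2 gives $\mathbb E\bar\eta\lesssim\log|\Pi|/N+\varepsilon_{\rm app}$, and Jensen's inequality completes the proof. ∎
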